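# The Price of Synchrony in Online DNN Partition with Migration Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep neural network (DNN) partition lets a device in federated learning (FL) offload its top layers to a gateway, and the best partition point changes with energy arrivals and channels. We determine how well partition points can be chosen online when moving a layer has a cost, gateway memory is limited, and every round waits for its slowest participant. The channel assignment is taken as given. We assume that offloading more layers never lengthens a device's own computation and never reduces the gateway's work or the traffic at the cut. With $1+\varepsilon$ times the memory of the offline optimum, $0<\varepsilon\le1/4$, a deterministic algorithm is $30/\varepsilon$-competitive for any number of devices, layers and gateways. On sufficiently large networks, no randomized algorithm has a ratio below $1/(32\varepsilon)$. Without spare memory, and with time-varying device speeds, there are $N$-device networks on which every randomized algorithm has ratio $\exp(\Omega((\ln\ln N)^2/\ln\ln\ln N))$. This exceeds every power of $\log N$, whereas the same inputs admit ratio $O(\log N)$ if delays are added rather than maximized. The last construction comes from two-server private information retrieval.

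## I. Introduction

Industrial Internet of Things devices collect the data on which FL depends, but they often lack the energy and memory to train a whole DNN. Deng et al. [1] proposed a two-tier remedy. Each device trains the bottom layers, the gateway of its shop floor trains the rest, and the partition points are optimized again in every round. They argued that this is harder for training than for inference, because inference tasks run independently while FL rounds are synchronous.

The algorithm of [1] finds a local optimum of each round's problem and charges nothing for changing a partition point. The works in [2] and [3] give approximation algorithms for offline split learning problems. More recently, [4] and [5] account for moving layers between a device and its server. Once movement has a cost, the rounds can no longer be optimized separately. Two questions then arise. How close can an online policy come to the best sequence of partition points? Does synchrony really make the problem harder?

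From the viewpoint of online algorithms, the gateway is a cache for layers. For a cache of size $k$, randomization improves the competitive ratio from $k$ to $\Theta(\log k)$. With a fraction $\varepsilon$ of spare memory, it improves $\Theta(1/\varepsilon)$ to $\Theta(\log(1/\varepsilon))$ [6], [7]. A logarithmic ratio in $k$ survives when requests may be rejected for a penalty [8]. Dependencies between cached items together with penalties are treated in [9], with a ratio that grows with the dependency depth, and in [10], with ratio $O(\sqrt{k\log k})$.

Beyond caching, [11] studies allocation with costs that add over users, and [12] maintains fractional solutions of changing packing and covering constraints. For reallocating replicas in mixture-of-experts serving, [13] obtained a sublogarithmic ratio and [14] a constant one. For $N$ devices with $L$ partition points each, the general bound for metrical task systems [15] gives only $O(N^2\log^2L)$.

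Many of these results suggest that randomization should give a polylogarithmic ratio for DNN partition. We show that synchrony rules this out. Our model has a given channel assignment, monotone delay components, and migration costs summed over devices. The contributions are as follows.

1. We give a deterministic algorithm with ratio $24(1+1/\varepsilon)$ when gateways have a fraction $0<\varepsilon\le1$ of spare memory. It allows arbitrary layer sizes, shared gateway computation and energy, and arbitrary variation over time (Theorem 1).
2. We prove a matching $\Omega(1/\varepsilon)$ bound for randomized algorithms. It needs only one gateway and one movable layer per device, but a number of devices exponential in $1/\varepsilon$ up to a logarithmic factor in the exponent (Theorem 2).
3. We prove that, without spare memory and with time-varying device speeds, no randomized algorithm has a ratio polylogarithmic in the number of devices (Theorem 3). On the same inputs, summed delays admit a logarithmic ratio (Proposition 1). We know of no earlier lower bound on a competitive ratio obtained from private information retrieval (PIR).

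Section II recalls the tools, and Section III presents the model. Section IV divides the cost of a round among the devices, and Section V turns this division into an algorithm. Section VI states the bounds, and Section VII concludes. The proofs are in the appendices.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $N$, $M$, $\mathcal N_m$ | Number of devices, number of floors, devices of floor $m$ |
| $z_n$ | Partition index of device $n$; larger means more offloading |
| $g_n(z_n)$, $G_m$ | Gateway memory used by device $n$; capacity of gateway $m$ |
| $w_n(z_n)$ | Cumulative migration cost |
| $\tau_m$, $Q_m$ | Delay of floor $m$; price of dropping it from a round |
| $C_t$ | Cost of round $t$ |
| $\varepsilon$ | Fraction of spare memory |

## II. Preliminaries

### A. Competitive Analysis

An online algorithm sees the data of each round before acting in it, but knows nothing about later rounds. It is *$\rho$-competitive* if
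$$\mathbb E[\mathrm{cost}]\le\rho\cdot\mathrm{OPT}+K$$
for every input sequence fixed in advance. Here $\mathrm{OPT}$ is the offline optimum, and $K$ may depend on the network but not on the sequence. Our lower bounds place no limit on running time.

We use the following theorem of Borodin, Linial and Saks [16]. Suppose that a system has $r$ states, every change of state has the same cost, and each round assigns an arbitrary nonnegative cost to each state. Then there is a randomized $O(\log r)$-competitive algorithm.

### B. Matching Vector Families

We use Grolmusz's theorem [17] in the form given in [18]. For every large $h$ there are $h$ pairs of vectors $\tilde u_j,\tilde v_j$ over $\mathbb Z_6$, of dimension $\exp(O(\sqrt{\ln h\,\ln\ln h}))$, such that $\langle\tilde u_j,\tilde v_j\rangle=0$ and $\langle\tilde u_{j'},\tilde v_j\rangle\in\{1,3,4\}$ for $j'\ne j$.

Put $u_j=(1,-\tilde u_j)$ and $v_j=(1,\tilde v_j)$. These vectors lie in $\mathbb Z_6^d$ with $d=\exp(O(\sqrt{\ln h\,\ln\ln h}))$, and they satisfy
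$$\langle u_j,v_j\rangle=1,\qquad \langle u_{j'},v_j\rangle\ \text{is divisible by 2 or by 3 for } j'\ne j. \tag{1}$$

## III. System Model

### A. System Overview

There are $M$ shop floors. Floor $m$ has one gateway and a set $\mathcal N_m$ of devices. These sets are disjoint and contain $N$ devices in total.

The admissible partition points of device $n$ are numbered $0,\dots,L_n$ in order of increasing offloading. At index $z_n$, the device occupies $g_n(z_n)$ units of gateway memory, where $g_n$ is nondecreasing. We deduct layers that must always be offloaded from the capacity, so that $g_n(0)=0$. A configuration $z=(z_n)_n$ is *$\varepsilon$-feasible* if
$$\sum_{n\in\mathcal N_m}g_n(z_n)\le(1+\varepsilon)G_m\quad\text{for every } m. \tag{2}$$

### B. Computation and Communication Model

In round $t$, a given set $\mathcal M_t$ of floors is assigned channels. The following data describe one such floor. All of them may change arbitrarily between rounds, and we omit the index $t$.

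- $a_n(z_n)\in[0,\infty]$ is the device's computing time. It is nonincreasing, and is infinite if the device lacks the energy for its layers.
- $b_n(z_n)\in[0,\infty)$ is the number of gateway cycles that the device needs. It is nondecreasing.
- $c_n(z_n)\in[0,\infty]$ is the time spent on traffic at the cut. It is nondecreasing. This holds if that traffic is neglected, as in [1], or if deeper admissible cuts never have larger activations.
- $F>0$, $E\ge0$ and $\nu>0$ are the gateway's frequency budget, energy and switched capacitance.
- $\psi(e)\in[0,\infty]$ is the time to exchange models with the base station using energy $e\in[0,E]$.

With frequencies and transmit energy chosen optimally, the delay of the floor is
$$\tau_m(z)=\inf_{f,\,e\,\ge0}\Big\{\max_{n\in\mathcal N_m}\Big[a_n(z_n)+c_n(z_n)+\frac{b_n(z_n)}{f_n}\Big]+\psi(e)\Big\}, \tag{3}$$
subject to $\sum_nf_n\le F$ and $\nu\sum_nb_n(z_n)f_n^2+e\le E$. We use the convention $0/0=0$. This contains the delay and energy model of [1], except that we impose no minimum gateway frequency.

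The base station sets a deadline $\theta$ and pays a price $Q_m\in[0,\infty)$ for each floor that misses it. The cost of the round is
$$C_t(z)=\min_{\theta\ge0}\Big\{\theta+\sum_{m\in\mathcal M_t:\ \tau_m(z)>\theta}Q_m\Big\}. \tag{4}$$
The prices may also vary with $t$, and they play the role of the virtual queues in [1]. When the delays are finite and the prices are large, $C_t$ is simply the largest delay.

### C. Migration Model and Problem Formulation

Moving a layer between a device and its gateway has a positive cost, such as the weighted traffic or energy needed to transfer its state. We describe these costs by strictly increasing functions $w_n$ with $w_n(0)=0$. Starting from a $0$-feasible configuration $z(0)$, the problem is
$$\min_{z(1),\dots,z(T)}\ \sum_{t=1}^T\Big[C_t(z(t))+\sum_n\big|w_n(z_n(t))-w_n(z_n(t-1))\big|\Big]. \tag{5}$$
The online algorithm uses $\varepsilon$-feasible configurations. The benchmark $\mathrm{OPT}$ is the optimum of (5) over $0$-feasible configurations.

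## IV. Device-specific Charges

The cost (4) couples all devices. The next lemma divides it into one charge per device and gives each charge a direction. Any other configuration pays a fixed fraction of the charges whose directions it does not follow.

**Lemma 1.** *In the model of Section III, for every round $t$ and configuration $z$, there are charges $p_n\ge0$ and directions $\sigma_n\in\{-1,+1\}$ such that $\sum_np_n=C_t(z)$ and*
$$\sum_{n:\ \sigma_n(z'_n-z_n)\le0}p_n\ \le\ 8\,C_t(z')\quad\text{for every configuration } z'. \tag{6}$$

*Proof:* See Appendix A. ∎

The charges are explicit. A floor delayed by a slow device asks that device to offload more. A floor delayed by cut traffic asks the responsible device to offload less. A floor short of gateway frequency or energy asks its devices to offload less, in proportion to $b_n$ or $b_n^3$, respectively.

## V. Online Partition Algorithm

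Each device has a pointer $x_n\in[0,w_n(L_n)]$, initially at $w_n(z_n(0))$. We call the values $w_n(0),\dots,w_n(L_n)$ *marks*. Let $y_n$ be the index of the last mark that $x_n$ touched. The pointers and the configuration $y$ are internal variables, and only the output causes actual migration.

> **Algorithm 1 (round $t$)**
>
> 1. Run an internal clock $s$ from $0$ to $1$. Move each $x_n$ with velocity $\sigma_np_n$, using the charges of Lemma 1 for the current $y$. A pointer pushed against an end of its range stays there.
> 2. Whenever $y$ violates (2) on a floor, pause the clock. Lower every pointer of that floor at speed $g_n(y_n)$ until (2) holds again.
> 3. Among the configurations $y$ held for a positive amount of clock time, output one with the smallest $C_t$ as $z(t)$.

Step 1 generalizes the ski-rental rule: a layer moves once the accumulated charges equal its migration cost. Step 2 adapts the size-proportional rent of Young's Landlord algorithm [19]. Here a device pays the rent for all its layers from the layer nearest the cut. This keeps the offloaded layers contiguous and avoids any dependence on the depth of the DNN.

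## VI. Performance Analysis

### A. Guarantee for Algorithm 1

**Theorem 1.** *Let $0<\varepsilon\le1$. For every network and input sequence in the model of Section III, Algorithm 1 outputs $\varepsilon$-feasible configurations and has cost at most*
$$24\,(1+1/\varepsilon)\cdot\mathrm{OPT}.$$

*Proof:* See Appendix B. ∎

The bound has no additive term and does not depend on $N$, $M$ or the layer sizes. It also holds when the channel assignments and prices react to the algorithm's past decisions, provided that $\mathrm{OPT}$ is evaluated on the resulting sequence.

If all memory sizes and capacities are integers and $G_m\le G$, take $\varepsilon=1/(G+1)$. Then $\varepsilon$-feasibility is the same as $0$-feasibility, so the ratio is $24(G+2)$ without spare memory.

### B. Optimality against Randomized Algorithms

Our lower bounds use only the simplest instances.

**Definition 1.** A network is *elementary* if $L_n=g_n(1)=w_n(1)=1$ for all $n$. A device with $z_n=0$ is *local*. The network is *$k$-tight* if, in addition, every floor has $k+1$ devices and capacity $k$.

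An *elementary round* $(A,\eta)$ schedules all floors with $Q_m=\eta$. It has $a_n(0)=\eta$ for $n\in A$, and all other delay components are zero. Thus it costs $\eta$ if some device of $A$ is local, and nothing otherwise.

With a single gateway, the same round cost arises when the devices of $A$ lack the energy to train locally. With several gateways, we use the fact that device speeds may vary over time.

**Theorem 2.** *Let $q\ge2$ be a power of two, and let $0\le\varepsilon\le1/(2q)$. There are two elementary networks with $q^{2q+2}$ devices, one with a single gateway and one $(q-1)$-tight, on which every randomized online algorithm has ratio at least $q/8$. Elementary rounds suffice.*

*Proof:* See Appendix C. ∎

Taking $q$ to be the largest power of two not exceeding $1/(2\varepsilon)$ gives the following conclusion.

**Corollary 1.** *For $0<\varepsilon\le1/4$, the best ratio that can be guaranteed on all networks of Section III lies between $1/(32\varepsilon)$ and $30/\varepsilon$. This holds for deterministic and for randomized algorithms.*

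Thus the exponential gain that randomization brings to ordinary caching disappears.

### C. Dependence on the Number of Devices

The networks of Theorem 2 are very large, so that theorem leaves room for a ratio polylogarithmic in $N$. The next theorem excludes it.

**Theorem 3.** *Let $\varepsilon=0$. Every family (1) of size $h\ge2$ and dimension $d$ yields a tight network with*
$$N=6^{\,d\lceil\log_{3/2}h\rceil}$$
*devices on which every randomized online algorithm has ratio at least $h/5$, using only elementary rounds. Consequently, for an absolute constant $c>0$ and infinitely many $N$, there is such a network with $N$ devices on which the ratio is at least*
$$\exp\Big(c\,\frac{(\ln\ln N)^2}{\ln\ln\ln N}\Big).$$

*Proof:* See Appendix D. ∎

In the construction, the identity of the local device on each floor is one symbol of a codeword. The input reveals the encoded message in $h$ pieces. Each piece fixes relations between floors that make their slow rounds coincide. The offline optimum installs the whole codeword once. An online algorithm pays a constant amount per floor for every piece. PIR makes $h$ larger than any power of $\log N$.

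The following comparison shows that synchrony is the cause.

**Proposition 1.** *Consider $k$-tight networks with $k\ge1$, elementary rounds and $\varepsilon=0$.*

1. *If (4) is replaced by $\sum_m\tau_m(z)$, there is a randomized algorithm with ratio $O(\log(k+1))$.*
2. *Under (4), there is one with ratio $O(\min\{k,\,M\log(k+1)\})=O(\sqrt{N\log N})$.*

*Proof:* See Appendix E. ∎

When $k+1$ is a power of two, synchrony therefore raises the worst-case randomized ratio on these instances from $O(\log(k+1))$ to $\Theta(k)$. This makes precise the distinction between inference and training drawn in [1].

We have not determined the exact dependence on $N$, and Theorem 3 shows one obstacle. Suppose that some algorithm had ratio $\exp(O((\ln N)^\gamma))$ on tight networks, for a constant $\gamma<1/2$. Then every family (1) would satisfy $\ln h=O(d^{\gamma/(1-\gamma)})$. The best bound that we know is the much weaker $\ln h=O(d/\log d)$ [20], [21].

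## VII. Conclusion

We studied online DNN partition with summed migration costs, a given channel assignment and monotone delay components. With a fraction $\varepsilon\le1/4$ of spare gateway memory, the optimal worst-case ratio is $\Theta(1/\varepsilon)$, and a deterministic algorithm attains it. Without spare memory, synchronous rounds with varying device speeds exclude every ratio polylogarithmic in the number of devices. The lower bounds are asymptotic, while the upper bound applies at every network size.

Several questions remain. The first is to close the gap between Theorem 3 and Proposition 1. The second is whether a single gateway without spare memory admits a polylogarithmic ratio. The third is to treat cut traffic that is not monotone in the partition point, and channel assignments optimized jointly with the partition.

## Appendix A: Proof of Lemma 1

We first bound the delay of one floor. Let $S_j(z)=\sum_{n\in\mathcal N_m}b_n(z_n)^j$, and define
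$$T_1=\max_na_n(z_n),\qquad T_2=\max_nc_n(z_n),\qquad T_3=\frac{S_1}{F},$$
$$T_4=\inf_{0\le e\le E}\Big\{\sqrt{\frac{\nu S_3}{E-e}}+\psi(e)\Big\}.$$
We claim that
$$\max_iT_i\le\tau_m(z)\le T_1+T_2+T_3+T_4. \tag{7}$$

For the left inequality, take feasible $f,e$ with a finite objective, and put $X=\max_nb_n/f_n$. If $X>0$, then $f_n\ge b_n/X$, and the two constraints give
$$X\ge\max\Big\{\frac{S_1}{F},\ \sqrt{\frac{\nu S_3}{E-e}}\Big\}. \tag{8}$$
If $X=0$, all $b_n$ vanish and (8) still holds. The objective is at least $\max\{T_1,T_2,X\}+\psi(e)$, which proves the left inequality.

For the right inequality, fix $e$ for which the right side of (8) is finite, and call that value $X$. The choice $f_n=b_n/X$ is feasible and has objective at most $T_1+T_2+X+\psi(e)$. Taking the infimum over $e$ proves (7).

Now put $C=C_t(z)$. If $C=0$, all charges are zero. Otherwise, let
$$\mathcal B=\{m\in\mathcal M_t:\tau_m(z)>C/2\},\qquad Q=\sum_{m\in\mathcal B}Q_m.$$
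Taking $\theta=C/2$ in (4) shows that $Q\ge C/2$.

For each $m\in\mathcal B$, (7) gives an index $i$ with $T_i>C/8$. Choose a probability vector $\pi^m$ on $\mathcal N_m$, and a common direction for the floor, as follows.

| $i$ | $\pi^m$ | Direction |
|---|---|---|
| 1 | Point mass on a device attaining $T_1$ | $+1$ |
| 2 | Point mass on a device attaining $T_2$ | $-1$ |
| 3 | Proportional to $b_n(z_n)$ | $-1$ |
| 4 | Proportional to $b_n(z_n)^3$, or arbitrary if $S_3=0$ | $-1$ |

Given $z'$, let $\beta_m$ be the $\pi^m$-mass of the devices with $\sigma_n(z'_n-z_n)\le0$. We claim that
$$\tau_m(z')\ge\beta_mC/8. \tag{9}$$
Assume that $\beta_m>0$. In cases 1 and 2, monotonicity gives $T_i(z')\ge T_i(z)$. In case 3, it gives $S_1(z')\ge\beta_mS_1(z)$. In case 4, it gives $S_3(z')\ge\beta_mS_3(z)$, and we have $1\ge\sqrt{\beta_m}\ge\beta_m$. Thus $T_i(z')\ge\beta_mT_i(z)$ in every case, and (9) follows from (7).

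Set $p_n=C(Q_m/Q)\pi^m_n$ for devices on floors $m\in\mathcal B$. Give all other devices charge zero and any direction. The charges sum to $C$, and the left side of (6) equals
$$C\sum_{m\in\mathcal B}\frac{Q_m}{Q}\,\beta_m.$$
Let $\theta'$ be an optimal deadline for $z'$. If $\tau_m(z')\le\theta'$, then $\beta_m\le8\theta'/C$ by (9). For the other floors, use $\beta_m\le1$ and $C/Q\le2$. The sum is therefore at most
$$8\theta'+2\sum_{m\in\mathcal M_t:\ \tau_m(z')>\theta'}Q_m\ \le\ 8\,C_t(z').\qquad∎$$

## Appendix B: Proof of Theorem 1

We first check that the algorithm is well defined. In one round, the total upward travel of the pointers is at most $\sum_mQ_m$, so their total travel is finite. Between consecutive changes of $y_n$, the pointer $x_n$ crosses a whole gap between marks. Hence $y$ changes finitely often. Step 2 ends because an overloaded floor always has a pointer descending at a speed bounded away from zero. The clock runs only when $y$ is $\varepsilon$-feasible, so every output is $\varepsilon$-feasible.

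By the definition of $y_n$, every index $i$ satisfies
$$i>y_n\ \Rightarrow\ x_n<w_n(i),\qquad i<y_n\ \Rightarrow\ x_n>w_n(i). \tag{10}$$

Let $z^*(t)$ be an optimal offline sequence, with total round cost $R^*$ and total migration cost $D^*$. Put $x_n^*=w_n(z_n^*)$, and define
$$\Phi=\sum_n\Big[(x_n^*-x_n)^++\frac1\varepsilon(x_n-x_n^*)^+\Big].$$
Initially $\Phi=0$. In each round, we let the offline solution move first. Since $\varepsilon\le1$, its moves increase $\Phi$ by at most $D^*/\varepsilon$ in total.

*Step 2 does not increase $\Phi$.* Consider an overloaded floor $m$. A device with $x_n\le x_n^*$ has $y_n\le z_n^*$ by (10). These devices therefore occupy at most $G_m$ units of memory, and they raise $\Phi$ at a total rate of at most $G_m$. The remaining devices occupy more than $\varepsilon G_m$ units. They lower $\Phi$ at a total rate of more than $G_m$.

*Step 1 pays for the round.* If $\sigma_n(z_n^*-y_n)>0$, then (10) shows that $x_n$ moves toward $x_n^*$ and is not blocked. Its term in $\Phi$ falls at a rate of at least $p_n$. Every other term rises at a rate of at most $p_n/\varepsilon$. Lemma 1 now gives
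$$\frac{d\Phi}{ds}\le-C_t(y)+8\Big(1+\frac1\varepsilon\Big)C_t(z^*(t)).$$
Let $P=\sum_t\int_0^1C_t(y)\,ds$, and let $\Phi_T$ be the final potential. Integrating and summing over rounds yields
$$P+\Phi_T\le8(1+1/\varepsilon)R^*+D^*/\varepsilon. \tag{11}$$

It remains to bound the actual cost. By Step 3, the round costs sum to at most $P$. The outputs form a subsequence of the trajectory of $y$, and $x_n=w_n(y_n)$ whenever $y_n$ changes. Hence the migration cost is at most the total travel of the pointers.

Their upward travel is at most $P$. Their downward travel exceeds their upward travel by
$$\sum_n\big(x_n(0)-x_n(T)\big)=\sum_n\big(x_n^*(0)-x_n^*(T)\big)+\sum_n\big(x_n^*(T)-x_n(T)\big)\le D^*+\Phi_T.$$
Using (11), the total cost is at most
$$3P+\Phi_T+D^*\le24(1+1/\varepsilon)R^*+(1+3/\varepsilon)D^*\le24(1+1/\varepsilon)\,\mathrm{OPT}.\qquad∎$$

## Appendix C: Proof of Theorem 2

We begin with a lemma used in both lower bounds. Given a partition of the devices into cells, a *sweep at price $\eta$* consists of one elementary round $(A,\eta)$ for each cell $A$. For a set $Z$ of devices, define
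$$\mathrm{coll}(Z)=\sum_A|A\cap Z|^2.$$
This counts the ordered pairs in $Z$ that share a cell, including equal pairs.

**Lemma 2.** *If the devices of $Z$ are local at the start of a sweep, every algorithm pays at least $|Z|-\mathrm{coll}(Z)/(4\eta)$ during the sweep.*

*Proof:* For each cell $A$, either its round costs $\eta$, or all devices of $A\cap Z$ have migrated since the sweep began. Different cells involve different rounds and different devices. The cost is therefore at least $\sum_A\min\{\eta,|A\cap Z|\}$. Finally, $\min\{\eta,x\}\ge x-x^2/(4\eta)$ for all $x\ge0$. ∎

Both lower bounds repeat independent random phases. Suppose that every online algorithm pays at least $\alpha$ per phase in expectation, while some offline solution pays at most $\beta$. Averaging the competitive inequality over the input, and letting the number of phases grow, gives $\rho\ge\alpha/\beta$.

*The networks.* The devices are the points of $\mathbb F_q^{2q+2}$. Fix a nonzero vector $\xi$. In the tight network, the floors are the lines parallel to $\xi$. The other network has one gateway of capacity $N-N/q$. Initially, each line parallel to $\xi$ has exactly one local device. In either network, an $\varepsilon$-feasible configuration has at least $N/q-\varepsilon N\ge N/(2q)$ local devices.

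*The input.* A phase consists of $2q$ sweeps at price $1$. Each sweep uses an independent, uniformly random nonzero direction. Its cells are the $N/q$ lines in that direction.

*The online cost.* Before a sweep, choose a set $Z$ of exactly $N/(2q)$ local devices by a fixed rule. This set is independent of the new direction. Two distinct points share a cell with probability $(q-1)/(N-1)\le q/N$. Hence
$$\mathbb E[\mathrm{coll}(Z)]\le|Z|+|Z|^2q/N=\tfrac32|Z|.$$
By Lemma 2, the sweep costs at least $\frac58|Z|$ in expectation. A phase therefore costs at least $5N/8$.

*The offline cost.* The directions of a phase span a subspace $V$ with at most $q^{2q}$ points. By symmetry among nonzero vectors,
$$\Pr[\xi\in V]\le\frac{q^{2q}-1}{N-1}\le q^{-2}.$$

If $\xi\notin V$, choose a linear hyperplane that contains $V$ but not $\xi$, and make exactly its points local. It meets each line parallel to $\xi$ once, so this configuration is feasible in both networks. Reaching it costs at most $2N/q$. In each sweep, the hyperplane is a union of $N/q^2$ cells, so the rounds of the phase cost $2N/q$ in total.

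If $\xi\in V$, keep the previous configuration and pay at most $2N$. The expected cost per phase is thus at most $4N/q+2N/q^2\le5N/q$.

The ratio is at least $(5N/8)/(5N/q)=q/8$. ∎

## Appendix D: Proof of Theorem 3

The encoding (13) below is the two-server PIR encoding of Dvir and Gopi [18], in a form close to that of [22]. We take $\ell=\lceil\log_{3/2}h\rceil$ independent copies of it. Inner products in an exponent of $-1$ are taken modulo 2. All other inner products are taken modulo 3.

*The network.* The floors are the tuples $r=(r_1,\dots,r_\ell)\in(\mathbb F_2^d)^\ell$. The devices of floor $r$ are the pairs $(r,\lambda)$ with $\lambda\in(\mathbb F_3^d)^\ell$. Each gateway has capacity $3^{d\ell}-1$. Thus $M=2^{d\ell}$ and $N=6^{d\ell}$, and every feasible configuration has a local device on each floor. Initially each floor has exactly one.

*The input.* For each phase, draw independent uniform symbols $\mu_{j,i}\in\mathbb F_3$ for $1\le j\le h$ and $1\le i\le\ell$. The phase consists of $h$ sweeps at price
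$$\eta=\tfrac12(4/3)^\ell.$$

Call two floors *$j$-equivalent* if $r_i-r_i'\in\{0,v_j\}$ modulo 2 for every $i$. Since $\langle u_j,v_j\rangle$ is odd, $v_j$ is nonzero modulo 2. Each equivalence class therefore has $2^\ell$ floors.

In sweep $j$, give device $(r,\lambda)$ the keys
$$K_{j,i}(r,\lambda)=\langle\lambda_i,v_j\rangle-\mu_{j,i}(-1)^{\langle u_j,r_i\rangle}\in\mathbb F_3,\qquad 1\le i\le\ell. \tag{12}$$
Two devices share a cell if their floors are $j$-equivalent and all their keys agree. Sweep $j$ depends only on $\mu_{j,1},\dots,\mu_{j,\ell}$.

*The online cost.* Before sweep $j$, form $Z$ by choosing one local device from each floor by a fixed rule. This set is independent of $\mu_{j,1},\dots,\mu_{j,\ell}$, and we condition on it.

Fix $(r,\lambda)\in Z$ and $I\subseteq\{1,\dots,\ell\}$. Exactly one device $(r',\lambda')\in Z$ has $r_i'=r_i+v_j$ for $i\in I$ and $r_i'=r_i$ otherwise. For $i\in I$, the signs in (12) at these two devices are opposite. Their $i$th keys therefore agree exactly when
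$$2\mu_{j,i}(-1)^{\langle u_j,r_i\rangle}=\langle\lambda_i-\lambda_i',v_j\rangle.$$
These events are independent and each has probability $1/3$. The two devices thus share a cell with probability at most $3^{-|I|}$. It follows that
$$\mathbb E[\mathrm{coll}(Z)]\le M\sum_I3^{-|I|}=M(4/3)^\ell=2\eta M.$$
By Lemma 2, each sweep costs at least $M/2$ in expectation, so a phase costs at least $hM/2$.

*The offline cost.* At the start of the phase, make $(r,\lambda(r))$ the only local device of floor $r$, where
$$\lambda_i(r)=\sum_{j'=1}^h\mu_{j',i}(-1)^{\langle u_{j'},r_i\rangle}u_{j'}\pmod 3. \tag{13}$$
This costs at most $2M$. Since $\langle u_j,v_j\rangle=1$, substituting into (12) gives
$$K_{j,i}(r,\lambda(r))=\sum_{j'\ne j}\mu_{j',i}(-1)^{\langle u_{j'},r_i\rangle}\langle u_{j'},v_j\rangle.$$
By (1), each term either vanishes modulo 3 or has $\langle u_{j'},v_j\rangle$ even in $\mathbb Z_6$. In both cases, the term is unchanged when $r_i$ is replaced by $r_i+v_j$.

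Hence the local devices of each $j$-equivalence class lie in a single cell. Sweep $j$ costs
$$\eta M2^{-\ell}=\frac M2\Big(\frac23\Big)^\ell\le\frac{M}{2h}.$$
The phase costs at most $5M/2$, and the ratio is at least $h/5$.

*The size of the network.* For the families of Section II-B,
$$Y:=\ln\ln N=\ln d+\ln\ell+O(1)=O\big(\sqrt{\ln h\,\ln\ln h}\big),$$
and $Y\to\infty$ as $h\to\infty$. If $\ln h\ge Y^2$, the claimed bound is immediate. Otherwise $\ln\ln h\le2\ln Y$, and so $\ln h=\Omega(Y^2/\ln Y)$. ∎

## Appendix E: Proof of Proposition 1

With summed delays, the problem separates over floors. On one floor, restrict attention to configurations with exactly one local device. These form $k+1$ states at pairwise distance 2.

This restriction at most doubles the offline cost, up to an additive constant. Indeed, we can follow one local device of an unrestricted solution and switch only when that solution offloads it. No round becomes more expensive, and each switch of cost 2 is charged to a migration of cost 1. The theorem of [16] now proves the first claim.

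For elementary rounds, $C_t(z)\le\sum_m\tau_m(z)\le MC_t(z)$. The same algorithm therefore has ratio $O(M\log(k+1))$ under (4). Theorem 1 with $\varepsilon=1/(k+1)$ gives ratio $24(k+2)$ without spare memory. Since $N=M(k+1)$, the smaller of these two ratios is $O(\sqrt{N\log N})$. ∎

## References

[1] X. Deng, J. Li, C. Ma, K. Wei, L. Shi, M. Ding and W. Chen, "Low-latency federated learning with DNN partition in distributed industrial IoT networks," *IEEE J. Sel. Areas Commun.*, 2023. arXiv:2210.14700.

[2] W. Wei and X. Chen, "Efficient resource optimization for split federated learning," arXiv:2608.17849, 2026.

[3] R. Ganian, F. Mc Inerney and D. Tsigkari, "Makespan minimization in split learning: From theory to practice," arXiv:2602.06693, 2026.

[4] "Online model splitting and layer migration for split federated learning in wireless networks," arXiv:2612.27874, 2026.

[5] B. Radovič et al., "DynSL: Resource-adaptive model training across heterogeneous edge devices," arXiv:2611.03209, 2026.

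[6] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[7] A. Fiat et al., "Competitive paging algorithms," *J. Algorithms*, 1991; N. E. Young, "On-line caching as cache size varies," *SODA*, 1991.

[8] L. Epstein, C. Imreh, A. Levin and J. Nagy-György, "Online file caching with rejection penalties," *Algorithmica*, 2015.

[9] M. Bienkowski, J. Marcinkowski, M. Pacut, S. Schmid and A. Spyra, "Online tree caching," *SPAA*, 2017.

[10] J. Dallot, A. Jafari Fesharaki, M. Pacut and S. Schmid, "Dependency-aware online caching," *INFOCOM*, 2024.

[11] N. Bansal and C. Coester, "Online metric allocation and time-varying regularization," *ESA*, 2022.

[12] S. Bhattacharya, N. Buchbinder, R. Levin and T. Saranurak, "Chasing positive bodies," *FOCS*, 2023.

[13] Z. Huang, Q. Lou and T. Xiao, "Mixture-of-experts serving," arXiv:2607.17880, 2026.

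[14] I. D'Ambrosio, "A deterministic constant-competitive algorithm for dynamic mixture-of-experts serving," arXiv:2608.16947, 2026.

[15] S. Bubeck, M. B. Cohen, J. R. Lee and Y. T. Lee, "Metrical task systems on trees via mirror descent and unfair gluing," *SODA*, 2019.

[16] A. Borodin, N. Linial and M. E. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, 1992.

[17] V. Grolmusz, "Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs," *Combinatorica*, 2000.

[18] Z. Dvir and S. Gopi, "2-server PIR with subpolynomial communication," *J. ACM*, 2016.

[19] N. E. Young, "On-line file caching," *Algorithmica*, 2002.

[20] A. Bhowmick, Z. Dvir and S. Lovett, "New bounds for matching vector families," *SIAM J. Comput.*, 2014.

[21] W. T. Gowers, B. Green, F. Manners and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244, 2024.

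[22] T. Liu, V. Vaikuntanathan and H. Wee, "Conditional disclosure of secrets via non-linear reconstruction," *CRYPTO*, 2017.
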